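\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,booktabs}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\expdist}{\textsf{Exp}}
\newcommand{\gammadist}{\textsf{Gamma}}
\newcommand{\unifdist}{\textsf{Unif}}
\newcommand{\betadist}{\textsf{Beta}}
\newcommand{\berndist}{\textsf{Bern}}
\newcommand{\dirdist}{\textsf{Dir}}
\newcommand{\tpa}{\textsf{TPA}}
\newcommand{\fwd}{\textsc{Forward}}
\newcommand{\bwd}{\textsc{Backward}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Normalizing constants from a few exact draws, with a known relative
error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ have density $w/Z$ with respect to a distribution that is easy to
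sample, where $w$ can be evaluated and $Z$ is unknown. Guaranteed estimates
of $Z$ usually need either many exact draws at many temperatures, or a proof
that a Markov chain mixes. This paper gives an unbiased estimate that uses $k$
exact draws from $\pi$, together with reversible chains whose mixing is
unknown. Its relative error has a known distribution that depends on neither
$w$ nor the chains, and its relative standard deviation can be made about
$1/k$. When $w$ is accessible only through evaluations and exact draws, no
method does better: with $k$ draws, the infimum of the worst case probability
of relative error above $\epsilon$ is exactly
$((1-\epsilon)/(1+\epsilon))^k$. For Gibbs distributions with bounded energy
and $k \geq 2$, relative standard deviation $\sqrt 2/k$ is reached in
$O(k^2\ell/\gamma)$ expected chain steps. Here $\ell$ is the length of an
explicit cooling schedule, and $\gamma$ is the least absolute spectral gap of
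the chains, which the algorithm is not told.
\end{abstract}

\section{Introduction}

Let $\nu$ be a probability distribution on a space $\Omega$ that is easy to
sample, and let $w \geq 0$ be a function that can be evaluated at any point.
The {\em normalizing constant} is $Z = \int w \, d\nu$, assumed positive and
finite, and the {\em target} is $\pi(dx) = w(x)\nu(dx)/Z$. {\em Exact draws}
are independent random variables with distribution $\pi$, such as those
produced by coupling from the past~\cite{pw}. They are usually expensive.
This paper determines how many of them are needed to estimate $Z$ with a
guarantee.

\begin{definition}
An estimate $\hat Z$ has {\em relative error} $\hat Z/Z - 1$. It is an
{\em $(\epsilon,\delta)$-approximation}, for $\epsilon,\delta \in (0,1)$, if
$\prob(|\hat Z/Z - 1| > \epsilon) < \delta$. Its relative error distribution
is {\em known} if it depends only on parameters set by the user.
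\end{definition}

One way to get a guarantee is to use exact draws from a whole family of
distributions joining $\nu$ to $\pi$. A run of the Tootsie Pop Algorithm
(\tpa{})~\cite{hs} uses $r+1$ such draws on average, and returns a Poisson
variable with mean $r$, the logarithm of the ratio being estimated.
Huber~\cite{huber16} found an estimate of a Poisson mean with a known relative
error distribution, and combined it with \tpa{}. For fixed $\delta$ and
$r \geq 1$, the result takes order $r^2\epsilon^{-2}$ exact draws. Typically
$r$ grows with the dimension.

The other way is to replace the exact draws by Markov chain steps. These are
cheap, but the guarantee then rests on a mixing time bound, which is often
unavailable or far too large. Without one, the chain may have missed a region
that holds much of the mass.

The results here show that the chains can do nearly all of the work, while a
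few exact draws from $\pi$ alone supply the guarantee.

\begin{theorem}
\label{THM:law}
For all integers $k,j \geq 1$, the estimate $\hat Z$ of
Section~\ref{SEC:method} uses $k$ exact draws and stops with probability 1.
For every $w$, and every choice of samplers and reversible chains allowed
there, $\hat Z/Z$ has the distribution~\eqref{EQ:law}, which depends only on
$k$ and $j$. Moreover,
\[
\mean[\hat Z] = Z, \qquad
\operatorname{Var}(\hat Z/Z) \leq \frac{1}{k(k+2)} + \frac{1}{j}.
\]
As $j \to \infty$, $k\hat Z/((k+1)Z)$ converges in distribution to
$\betadist(k,1)$.
\end{theorem}

Raising $j$ costs only cheap steps, so the error falls like $1/k$ rather than
$1/\sqrt k$. The quantiles of~\eqref{EQ:law} give confidence intervals for
$Z$ with exactly the stated coverage.

The next result says that this use of the exact draws cannot be improved.

\begin{definition}
A {\em black box algorithm} takes as input a positive step function $w$ on
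$[0,1)$, with $\nu$ uniform. It may use auxiliary randomness, evaluate $w$ at
points of its choice, and request exact draws. On every input it stops with
probability 1 and returns a positive number $\hat Z$.
\end{definition}

There is no limit on the number of evaluations, so such an algorithm can run
Metropolis chains at any temperatures for as long as it likes.

\begin{theorem}
\label{THM:lower}
Let $\rho = (1-\epsilon)/(1+\epsilon)$. Let $g_\rho$ be the function on
$[0,\infty)$ that equals $\rho^k$ at each integer $k$ and is linear in between.
\begin{enumerate}
\item[(a)] Among black box algorithms that use at most $\kappa$ exact draws on
average on every input, the infimum of
$\sup_w \prob(|\hat Z/Z - 1| > \epsilon)$ is $g_\rho(\kappa)$.
\item[(b)] A black box algorithm that is an $(\epsilon,\delta)$-approximation
on every input uses, on every input, at least $\ln(1/(2\delta))/\ln(1/\rho)$
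exact draws on average.
\item[(c)] Suppose a black box algorithm uses at most $k \geq 1$ exact draws
and has a known relative error distribution. Then $\hat Z/Z$ is distributed as
$BV$, where $B \sim \betadist(k,1)$ and $V > 0$ is independent of $B$.
\end{enumerate}
\end{theorem}

So the number of exact draws needed is about $\ln(1/\delta)/(2\epsilon)$, in
any dimension.

The last result bounds the cheap work. Say that a kernel $K$, reversible for a
distribution $\pi'$, has {\em gap at least $\gamma$} if
$\|Kf\| \leq (1-\gamma)\|f\|$ for all $f \in L^2(\pi')$ of mean zero.

\begin{theorem}
\label{THM:gibbs}
Let $w = e^{-\beta H}$ with $H:\Omega \to [0,h]$ and $\beta,h \in (0,\infty)$.
Suppose $h$ is known, as is a number $q \geq 1$ with $Z \geq e^{-q}$. For each
$\beta' \in (0,\beta]$, let a chain be given that is reversible for the
distribution proportional to $e^{-\beta' H}\nu$. Set
$\Lambda = 1 + q\ln(1+\beta h/q)$.

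For $k \geq 2$, the estimate of Theorem~\ref{THM:law} has an implementation
with the following property. Whenever all the chains have gap at least
$\gamma > 0$, the expected number of chain steps and draws from $\nu$ is
$O((j + k^{3/2})\Lambda/\gamma)$. The number $\gamma$ is not an input.

In particular, there is an $(\epsilon,\delta)$-approximation, valid whether or
not the chains mix, that uses $O(\epsilon^{-1}\ln(2/\delta))$ exact draws and
$O(\Lambda\gamma^{-1}\epsilon^{-2}\ln(2/\delta))$ expected steps.
\end{theorem}

All implied constants in this paper are absolute. The bound on steps has the
same order as the one that Lemma~\ref{LEM:moment} gives for ordinary annealed
importance sampling when $\gamma$ is known in advance. No logarithmic factor is
lost by not knowing it.

\subsection{Earlier estimates with guarantees}

For Gibbs distributions with $H$ taking values in $\{0\} \cup [1,h]$, the
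number of draws needed at fixed $\delta$ was reduced
in~\cite{svv,huber15,kolmogorov} to $O(q\epsilon^{-2}\ln h)$. Guo, Liu, Yang,
Yin and Zhang~\cite{guo} reach this order in one round of sampling.
Kolmogorov~\cite{kolmogorov} proved a lower bound of order $q\epsilon^{-2}$ for
algorithms that see only the energies of the draws. When $\beta \leq q$ and
$h \geq 2$, we have $\Lambda = O(q \ln h)$. Theorem~\ref{THM:gibbs} then
replaces each of the $O(q\epsilon^{-2}\ln h)$ draws by $O(1/\gamma)$ chain
steps, and keeps only $O(1/\epsilon)$ exact ones. The algorithm of Haddadan,
Zhuang, Cousins and Upfal~\cite{haddadan} is less sensitive than earlier ones
to a loose mixing bound, but still requires a correct one.

Two earlier works are closest to this one. Bandyopadhyay and
Aldous~\cite{ba} proposed combining slow exact sampling with fast heuristic
chains. For the mean of a bounded function they obtain conservative intervals
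from $k$ exact draws, of length $O(k^{-1}\ln k)$ when the chain mixes well.
Applying this to each ratio in a cooling schedule would need exact draws at
every temperature. Grosse, Ghahramani and Adams~\cite{gga} run annealing
backward from an exact draw, and use Markov's inequality to get stochastic
upper and lower bounds on $\ln Z$. Those bounds leave a slack of order
$\ln(1/\delta)$ in $\ln Z$. Both ideas are used here.

Micaletto~\cite{micaletto} gives finite sample bounds for estimates built from
target and proposal draws, in terms of the overlap of the two distributions.
That one random element of a set can certify an upper bound on its size is an
old idea in interactive proofs~\cite{ah}.

The construction has three more classical ingredients. They are the
distribution-free coverages of Wilks and Tukey~\cite{wilks,tukey}, the
estimate for a union of sets of Karp, Luby and Madras~\cite{klm}, and Huber's
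gamma estimate~\cite{huber16,huber17}.

Section~\ref{SEC:method} builds the estimate, proves Theorem~\ref{THM:law},
and bounds the expected cost. Section~\ref{SEC:lower} proves
Theorem~\ref{THM:lower}. Section~\ref{SEC:applications} treats annealing,
proves Theorem~\ref{THM:gibbs}, and gives examples.

\section{The method}
\label{SEC:method}

The plan is to write $Z$ as an infinite sum of rates of Poisson processes that
can be simulated. Each exact draw is turned into a random index of this sum,
chosen in proportion to the terms. These indices cut the sum into pieces whose
shares of $Z$ have a known joint distribution. Each finite piece is then
estimated with a known relative error distribution.

The terms come from importance samplers that can be run in both directions, as
in~\cite{gga,aide}.

\begin{definition}
A {\em two-way sampler} is a pair of randomized procedures. \fwd{} returns a
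pair $(X,W) \in \Omega \times [0,\infty)$. For $\pi$-almost every $x$,
$\bwd(x)$ returns a number in $(0,\infty)$. For all measurable $f \geq 0$,
\begin{equation}
\label{EQ:twoway}
\mean[W f(X,W)] = Z \int \mean[f(x,\bwd(x))] \, \pi(dx).
\end{equation}
\end{definition}

Taking $f = 1$ shows that $\mean[W] = Z$. A two-way sampler always exists:
draw $X \sim \nu$, set $W = w(X)$, and let $\bwd(x) = w(x)$. Call this the
{\em plain} sampler. Better ones appear in Section~\ref{SEC:applications}.

Fix a sequence of two-way samplers $(\fwd_i,\bwd_i)$, $i \geq 1$, in which
some sampler occurs infinitely often. Fix also Markov kernels $P_1,P_2,\ldots$
that are reversible for $\pi$. Nothing else is assumed, and the $P_i$ may all
be the identity.

Let the {\em threshold} $b_i$ be the weight returned by one call to $\fwd_i$.
It is drawn when first needed, and then kept for the whole run. So the $b_i$
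are independent, with mean $Z$. Write $b = (b_1,b_2,\ldots)$. Every other call
below uses fresh randomness.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textsc{Test}$(i,x)$} \\
1) & $W \leftarrow \bwd_i(x)$, return a draw from $\berndist(\min\{1,b_i/W\})$ \\
\midrule
\multicolumn{2}{l}{\textsc{Label}$(x)$} \\
1) & $i \leftarrow 1$ \\
2) & While \textsc{Test}$(i,x) = 0$: \quad $x \leftarrow P_i(x,\cdot)$,
     $i \leftarrow i+1$ \\
3) & Return $i$ \\
\midrule
\multicolumn{2}{l}{\textsc{Coin}$(i)$, called only when $b_i > 0$} \\
1) & $(x,W) \leftarrow \fwd_i$ \\
2) & With probability $1 - \min\{1,W/b_i\}$, return 0 \\
3) & For $l = i-1,i-2,\ldots,1$ \\
4) & \quad $x \leftarrow P_l(x,\cdot)$, and if \textsc{Test}$(l,x) = 1$,
     return 0 \\
5) & Return 1 \\
\bottomrule
\end{tabular}
\end{center}

To analyze these, let $X_1 \sim \pi$ and $X_{i+1} \sim P_i(X_i,\cdot)$, and let
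$A_i$ be the result of \textsc{Test}$(i,X_i)$ for every $i$. Then
$L = \min\{i : A_i = 1\}$ is distributed as the label of an exact draw.

\begin{lemma}
\label{LEM:finite}
$L < \infty$ with probability 1.
\end{lemma}

\begin{proof}
Condition on $X_1,X_2,\ldots$ but not on $b$. The $A_i$ are then independent.
For the infinitely many $i$ that use the repeated sampler, $A_i$ has mean
$a(X_i)$ for one fixed function $a$. This function is positive $\pi$-almost
everywhere, because $\prob(b_i > 0) > 0$ and backward weights are finite.

Each $X_i$ has distribution $\pi$. So for any $\eta > 0$, the chance that
$a(X_i) \to 0$ along these indices is at most $\pi(a \leq \eta)$. Letting
$\eta \to 0$ shows that the sum of these $a(X_i)$ diverges almost surely. The
second Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{lemma}
\label{LEM:coin}
Fix $b$, and let $0 \leq l < i$ with $b_i > 0$. Let $E_{i,l}$ be the event that
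\textsc{Coin}$(i)$ gets past line 2 and its tests numbered $i-1,\ldots,l+1$ all
return 0. Then
\[
b_i \, \prob(E_{i,l} \mid b)
 = Z \, \prob(A_i = 1,\ A_{i-1} = \cdots = A_{l+1} = 0 \mid b).
\]
In particular,
$b_i \, \prob(\textsc{Coin}(i) = 1 \mid b) = Z \, \prob(L = i \mid b)$.
\end{lemma}

\begin{proof}
Let $a_i(x)$ be the chance, given $b$, that \textsc{Test}$(i,x) = 1$. For the
output $(X,W)$ of line 1 and any $f \geq 0$, equation~\eqref{EQ:twoway} gives
\[
b_i \, \mean[\min\{1,W/b_i\} f(X)] = \mean[\min\{W,b_i\} f(X)]
 = Z \int a_i f \, d\pi.
\]
Take $f(x)$ to be the chance that the loop, started from $x$, sees 0 in tests
$i-1,\ldots,l+1$. By reversibility, $X_i,X_{i-1},\ldots,X_1$ is a Markov chain
started from $\pi$ with kernels $P_{i-1},\ldots,P_1$. So $\int a_i f \, d\pi$
is the probability on the right side of the claim. The last statement is the
case $l = 0$.
\end{proof}

Two standard facts will turn this into an estimate.

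\begin{fact}
\label{FCT:dir}
Let $T_{(1)} < \cdots < T_{(k)}$ be the order statistics of $k$ iid draws from
a continuous distribution function $F$ with $F(0) = 0$, and set $T_{(0)} = 0$.
Let $0 = k_0 < \cdots < k_d = k$, $n_s = k_s - k_{s-1}$, and
$D_s = F(T_{(k_s)}) - F(T_{(k_{s-1})})$. Then $B = D_1 + \cdots + D_d$ is
$\betadist(k,1)$, and $(D_1,\ldots,D_d,1-B)$ has the Dirichlet distribution
$\dirdist(n_1,\ldots,n_d,1)$.
\end{fact}

\begin{fact}
\label{FCT:thin}
Keep each point of a rate $v$ Poisson process on $[0,\infty)$ independently
with probability $p$. Then the $j$th point kept is distributed as $G/(vp)$,
where $G \sim \gammadist(j,1)$.
\end{fact}

Given $k$ and $j$, set $d = \max\{1,\lfloor \log_2 k \rfloor\}$ and
\[
k_s = k - \lfloor 2^{-s}k \rfloor \ \ (0 \leq s < d), \qquad k_d = k, \qquad
j_s = 2 + \lceil 24 j\, 3^{-s} \rceil \ \ (1 \leq s \leq d).
\]
Piece $s$ will hold about a $2^{-s}$ share of $Z$. Later pieces are more costly
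to simulate, but they are small, so they need less relative accuracy.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textsc{Dirichlet\_Gamma\_Estimate}} \\
\multicolumn{2}{l}{{\em Input:} $j$, exact draws $Y_1,\ldots,Y_k$ \quad
 {\em Output:} $\hat Z$} \\
\midrule
1) & For $t = 1,\ldots,k$: \quad
     $T_t \leftarrow \textsc{Label}(Y_t) - \unifdist([0,1])$ \\
2) & Sort these as $T_{(1)} < \cdots < T_{(k)}$, and set
     $T_{(0)} \leftarrow 0$ \\
3) & For $s = 1,\ldots,d$ \\
4) & \quad For $i \leq \lceil T_{(k_s)} \rceil$: \quad
     $v_i \leftarrow b_i \cdot
      \operatorname{length}\big((i-1,i] \cap (T_{(k_{s-1})},T_{(k_s)}]\big)$ \\
5) & \quad $v \leftarrow \sum_i v_i$, $S_s \leftarrow 0$, $C \leftarrow 0$ \\
6) & \quad While $C < j_s$ \\
7) & \qquad Choose $i$ with probability $v_i/v$ \\
8) & \qquad $S_s \leftarrow S_s + \expdist(v)$,
     $C \leftarrow C + \textsc{Coin}(i)$ \\
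9) & $\tilde Z \leftarrow \sum_s (j_s - 1)/S_s$, \quad
     $\hat Z \leftarrow (k+1)\tilde Z/k$ \\
\bottomrule
\end{tabular}
\end{center}

Here $\expdist(v)$ is an exponential variable of rate $v$.

\begin{proof}[Proof of Theorem~\ref{THM:law}]
Condition on $b$. By Lemma~\ref{LEM:finite}, for almost every $b$ the $T_t$ are
finite. They are iid, with density $\prob(L = i \mid b)$ on $(i-1,i]$. Let $F$
be their distribution function, and define $D_s$ and $B$ as in
Fact~\ref{FCT:dir}. The distribution in that fact does not involve $F$, so
$(D_1,\ldots,D_d)$ is independent of $b$.

Now condition on the $T_t$ as well. If $b_i = 0$ then
$\prob(L = i \mid b) = 0$. So by Lemma~\ref{LEM:coin}, each coin in round $s$
returns 1 with probability
\[
\sum_{i : v_i > 0} \frac{v_i}{v} \cdot \frac{Z\,\prob(L = i \mid b)}{b_i}
 = \frac{Z D_s}{v} > 0.
\]
Hence the round ends, and by Fact~\ref{FCT:thin}, $S_s = G_s/(Z D_s)$. The
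variables $G_s \sim \gammadist(j_s,1)$ are independent of each other, of $b$,
and of the $T_t$. Therefore
\begin{equation}
\label{EQ:law}
\frac{\hat Z}{Z} = \frac{k+1}{k} \sum_{s=1}^d D_s \frac{j_s - 1}{G_s},
\qquad (D_1,\ldots,D_d,1-B) \sim \dirdist(n_1,\ldots,n_d,1).
\end{equation}

The factor $(j_s - 1)/G_s$ has mean 1 and variance $1/(j_s - 2)$. So the mean
of $\tilde Z/Z$ given the $D_s$ is $B$. Since $n_s \leq 2^{1-s}k$,
\[
\mean[D_s^2] = \frac{n_s(n_s+1)}{(k+1)(k+2)}
 \leq 8 \cdot 4^{-s} \Big(\frac{k}{k+1}\Big)^2.
\]
It follows that
\begin{equation}
\label{EQ:close}
\mean\big[(\tilde Z/Z - B)^2\big] = \sum_s \frac{\mean[D_s^2]}{j_s - 2}
 \leq \Big(\frac{k}{k+1}\Big)^2 \frac{1}{3j}\sum_{s \geq 1}\Big(\frac34\Big)^s
 = \Big(\frac{k}{k+1}\Big)^2 \frac{1}{j}.
\end{equation}
Finally, $(k+1)B/k$ has mean 1 and variance $1/(k(k+2))$. This gives the mean,
the variance bound, and the limit.
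\end{proof}

\begin{example}
For $k \leq 3$ there is one piece, and
$\tilde Z/Z = (j_1 - 1)B/G_1$. This is the inverse gamma variable
of~\cite{huber16} multiplied by an independent $\betadist(k,1)$.
\end{example}

Next consider the cost of the calls to the samplers and the kernels. Let $c_i$
bound the cost of a call to $\fwd_i$. Let it also bound the cost of a call to
$\bwd_i$ together with one step of $P_i$. Set
\[
M = \sum_{i \geq 1} c_i \sqrt{\prob(L \geq i)}.
\]
This quantity depends on neither $k$ nor $j$.

\begin{lemma}
\label{LEM:cost}
For $k \geq 2$, the expected cost is $O((j + k^{3/2})M)$.
\end{lemma}

\begin{proof}
The labels cost at most $k\sum_i c_i \prob(L \geq i) \leq kM$ on average. So do
the thresholds, since $b_i$ is needed only if some label is at least $i$.

Fix a round $s$, condition on $b$ and the $T_t$, and put
$I = \lceil T_{(k_s)} \rceil$. For $1 \leq l < i$, \textsc{Coin}$(i)$ performs
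test $l$ exactly on the event $E_{i,l}$. For fixed $l$, the events on the right
side of Lemma~\ref{LEM:coin} are disjoint as $i$ varies. Since $v_i \leq b_i$,
this gives $\sum_{i > l} v_i \prob(E_{i,l} \mid b) \leq Z$. So one pass through
lines 7 and 8 has expected cost at most $v^{-1}\sum_{i \leq I} c_i(b_i + Z)$.
The expected number of passes is $j_s v/(ZD_s)$. By Wald's identity, the round
has conditional expected cost at most
\[
\frac{j_s}{D_s} \sum_{i \geq 1} c_i (1 + b_i/Z) \, \ind(I \geq i).
\]

Let $V_s = 1 - D_1 - \cdots - D_s$ and
$\tau_i = 1 - F(i-1) = \prob(L \geq i \mid b)$. If $I \geq i$ then
$V_s \leq \tau_i$, so $\ind(I \geq i) \leq (\tau_i/V_s)^{1/2}$. The pair
$(D_s,V_s)$ is independent of $b$. Also, $\tau_i$ depends only on
$b_1,\ldots,b_{i-1}$, so
$\mean[(1 + b_i/Z)\tau_i^{1/2}] \leq 2\sqrt{\prob(L \geq i)}$. Thus the
expected cost of round $s$ is at most $2 j_s M \, \mean[D_s^{-1}V_s^{-1/2}]$.

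For $k \geq 2$, the definition of $k_s$ gives $n_s \geq 2$, and both $n_s$ and
$k - k_s + 1$ are at least $2^{-s-1}k$. These two numbers are the Dirichlet
parameters of $D_s$ and $V_s$. The ratio $\Gamma(x+1/2)/\Gamma(x)$ is within
constant factors of $\sqrt x$ for $x \geq 1/2$. Hence
\[
\mean[D_s^{-1}V_s^{-1/2}]
 = \frac{k}{n_s - 1} \cdot
   \frac{\Gamma(k - k_s + 1/2)}{\Gamma(k - k_s + 1)} \cdot
   \frac{\Gamma(k)}{\Gamma(k - 1/2)} = O(2^{3s/2}).
\]
Since $2^{3/2} < 3$ and $2^d \leq k$, we have
$\sum_{s \leq d} j_s 2^{3s/2} = O(j + k^{3/2})$.
\end{proof}

\section{How many exact draws are needed}
\label{SEC:lower}

The lower bounds come from the familiar device of hiding mass where the
algorithm does not look. Doing so repeatedly is what gives the exact value in
Theorem~\ref{THM:lower}(a). Let $N$ be the number of exact draws that a black
box algorithm uses, and let a subscript denote the input.

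\begin{lemma}
\label{LEM:spike}
Fix a black box algorithm, an input $w$ with normalizing constant $Z$, and
$p,\eta \in (0,1)$. There is an input $w'$ with normalizing constant $Z/p$ such
that for every Borel set $E$,
\[
\prob_{w'}(\hat Z \in E) \geq \mean_w[p^N \ind(\hat Z \in E)] - \eta.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the number of evaluations made on input $w$. It is finite almost
surely. Cut $[0,1)$ into $n$ equal cells. Averaged over the cells, the chance
that a cell contains an evaluated point is at most $\mean_w[\min\{Q,n\}]/n$,
which tends to 0. So for large $n$, some cell $J$ has chance at most $\eta$.

Set $w' = w + (1/p - 1)Zn\ind_J$. Its target is $p\pi + (1-p)\unifdist(J)$.
Run the algorithm on both inputs with the same auxiliary randomness. Let each
exact draw for $w'$ copy the corresponding draw for $w$ with probability $p$,
independently of everything else, and otherwise be uniform on $J$. The two runs
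agree if the run on $w$ evaluates no point of $J$ and its $N$ draws are all
copied. Given the run on $w$, the latter has probability $p^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:lower}]
Start with the upper bound in (a). With the plain sampler and identity kernels,
the method of Section~\ref{SEC:method} is a black box algorithm. For
$\eta > 0$, return $(1+\epsilon)\tilde Z/(1+\eta)$. If
$|\tilde Z/Z - B| \leq \eta$ and $B \geq \rho + 2\eta$, the relative error is
at most $\epsilon$ in absolute value. By~\eqref{EQ:close}, the chance of
failure is at most
\begin{equation}
\label{EQ:fail}
(\rho + 2\eta)^k + \frac{1}{j\eta^2}.
\end{equation}
This comes arbitrarily close to $\rho^k$. For $k = 0$, any output fails with
probability at most $1 = \rho^0$. For other $\kappa$, choose $k$ at random from
the two neighboring integers so that its mean is $\kappa$.

For the lower bounds, suppose the chance of failure is at most $\delta$ on
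every input. Let $u(w) = \prob_w(\hat Z < (1-\epsilon)Z)$. Then
$\prob_w(\hat Z > (1+\epsilon)Z) \leq \delta - u(w)$. Take $p < \rho$, so that
$(1+\epsilon)Z < (1-\epsilon)Z/p$. Lemma~\ref{LEM:spike} with
$E = (0,(1+\epsilon)Z]$ gives an input $w'$ with
\begin{equation}
\label{EQ:step}
u(w') \geq u(w) + \mean_w[p^N] - \delta - \eta.
\end{equation}
Now $u(w') \leq \delta$ and $u(w) \geq 0$. Let $\eta \to 0$ and $p \to \rho$,
and apply Jensen's inequality, to get $\rho^{\mean_w[N]} \leq 2\delta$. This is
(b).

For (a), the function $g_p$ is convex and decreasing, so
$\mean_w[p^N] \geq g_p(\kappa)$ for every $w$. If $\delta < g_\rho(\kappa)$,
then $p$ and $\eta$ can be fixed with $g_p(\kappa) - \delta - \eta > 0$.
Applying~\eqref{EQ:step} repeatedly then produces an input with $u > 1$, which
is impossible.

For (c), let $\mu$ be the common distribution of $Y = \ln(\hat Z/Z)$, with
characteristic function $\phi$. Let $\mu_p$ be the distribution of $Y + \ln p$.
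Lemma~\ref{LEM:spike} with $\eta \to 0$ shows that $\mu \geq p^k\mu_p$ for all
$p \in (0,1)$. So $(\mu - p^k\mu_p)/(1 - p^k)$ is a probability distribution.
Its characteristic function is
\[
\phi(t)\,\frac{1 - p^{k + \mathrm{i}t}}{1 - p^k}
 \longrightarrow \phi(t)\,\frac{k + \mathrm{i}t}{k}
 \qquad \text{as } p \to 1.
\]
By L\'evy's continuity theorem, the limit is the characteristic function of
some random variable $\ln V$. The characteristic function of $\ln B$ is
$k/(k + \mathrm{i}t)$, and (c) follows. (This last step is a form of the
representation of Olshen and Savage~\cite{os}.)
\end{proof}

The bound~\eqref{EQ:fail} holds for every space and every allowed choice of
samplers. Taking $\eta$ to be a small multiple of $\epsilon$ shows the
following for fixed $\delta$ and $\epsilon \to 0$. The number $k$ can be kept
within any fixed factor greater than 1 of the optimum, while
$j$ is a constant multiple of $\epsilon^{-2}$. The constant depends on $\delta$
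and that factor.

Part (b) does not depend on having a continuous space. On $\{0,1\}^n$, use
single points as the cells. The same proof gives
$\rho^{\mean_w[N]} \leq 2\delta + 2^{-n}\mean_w[Q]$ for any algorithm that is
an $(\epsilon,\delta)$-approximation for all positive $w$.

\section{Applications}
\label{SEC:applications}

In high dimensions the plain sampler is too slow, so we use annealed importance
sampling~\cite{jarzynski,neal}. Let $w_0 = 1,w_1,\ldots,w_\ell = w$ be
nonnegative functions with positive finite integrals, such that $w_{t-1} > 0$
wherever $w_t > 0$. Let $\pi_t$ be proportional to $w_t\nu$. For $t \geq 1$,
let $K_t$ be reversible for $\pi_t$.

The {\em $m$-step sampler} is as follows. \fwd{} draws $x_0 \sim \nu$, and then
$x_t \sim K_t^m(x_{t-1},\cdot)$ for $1 \leq t < \ell$. It returns
\[
X = x_{\ell-1}, \qquad
W = \prod_{t=1}^{\ell} \frac{w_t(x_{t-1})}{w_{t-1}(x_{t-1})},
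\]
where $W = 0$ if any numerator vanishes. $\bwd(x)$ sets $x_{\ell-1} = x$, draws
$x_{t-1} \sim K_t^m(x_t,\cdot)$ for $t = \ell-1,\ldots,1$, and returns the same
product. Using the reversibility of $K_1,\ldots,K_{\ell-1}$ in turn gives
\[
W \, \nu(dx_0) \prod_{t=1}^{\ell-1} K_t^m(x_{t-1},dx_t)
 = Z \, \pi(dx_{\ell-1}) \prod_{t=1}^{\ell-1} K_t^m(x_t,dx_{t-1}).
\]
So this is a two-way sampler.

The right value of $m$ is unknown, so increasing values are tried. Fix an
integer $R \geq 1$. Form a sequence $m_1,m_2,\ldots$ from blocks
$n = 0,1,2,\ldots$, where block $n$ is a single 1 followed by $R$ copies of
$2^n$. Let sampler $i$ be the $m_i$-step sampler, and let $P_i = K_\ell^{m_i}$.
The 1-step sampler occurs infinitely often, so Theorem~\ref{THM:law} applies.
Counting chain steps and draws from $\nu$, we may take $c_i = \ell m_i$.

Define
\[
r_t = \frac{d\pi_t}{d\pi_{t-1}}, \qquad
\sigma_t^2 = \int (r_t - 1)^2 \, d\pi_{t-1}, \qquad
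\chi = \prod_{t=1}^\ell (1 + \sigma_t^2).
\]
The hypotheses of the next two lemmas affect only the running time.

\begin{lemma}
\label{LEM:moment}
Suppose every $r_t \leq 3$ and every $K_t$ has gap at least
$\gamma \in (0,1]$. If $m \geq 3/\gamma$, then the forward weight of the
$m$-step sampler satisfies $\mean[W^2] \leq \chi^{5/2}Z^2$.
\end{lemma}

\begin{proof}
Note that $W/Z = \prod_t r_t(x_{t-1})$. Extend the forward path by
$x_\ell \sim K_\ell^m(x_{\ell-1},\cdot)$. Put $f_0 = 1$ and
$f_t = K_t^m(r_t f_{t-1})$. By induction and reversibility,
\[
\mean\Big[\prod_{s \leq t} r_s(x_{s-1})^2 \, \ind(x_t \in dx)\Big]
 = f_t(x)\,\pi_t(dx).
\]
Let $\|\cdot\|_t$ be the norm of $L^2(\pi_t)$, and set
$\alpha_t = \int f_t \, d\pi_t$ and $u_t = 4\|f_t - \alpha_t\|_t$. Then
$\mean[W^2]/Z^2 = \alpha_\ell$.

Fix $t$. Write $f,\alpha,u$ for the values at $t-1$, and $r,\sigma$ for the
values at $t$. Since $|r^2 - 1| \leq 4|r - 1|$, the Cauchy--Schwarz inequality
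gives
\[
\alpha_t = (1+\sigma^2)\alpha + \int (r^2 - 1)(f - \alpha)\,d\pi_{t-1}
 \leq (1+\sigma^2)\alpha + \sigma u.
\]
The kernel $K_t^m$ shrinks the standard deviation of a function by a factor of
$e^{-3}$ or better. Also $\pi_t \leq 3\pi_{t-1}$. Hence
\[
u_t \leq 4e^{-3}\|rf - \alpha\|_t
 \leq 4\sqrt3\,e^{-3}\,\|r(f - \alpha) + \alpha(r - 1)\|_{t-1}
 \leq \tfrac12(u + \sigma\alpha).
\]
Square the two bounds, and use
$2\sigma(1+\sigma^2)\alpha u \leq 2\sigma^2(1+\sigma^2)^2\alpha^2 + u^2/2$.
This yields
\begin{align*}
\alpha_t^2 + u_t^2
 &\leq \big[(1+\sigma^2)^2(1+2\sigma^2) + \sigma^2/2\big]\alpha^2
   + (1+\sigma^2)u^2 \\
 &\leq (1+\sigma^2)^5(\alpha^2 + u^2).
\end{align*}
As $\alpha_0 = 1$ and $u_0 = 0$, it follows that $\alpha_\ell^2 \leq \chi^5$.
\end{proof}

\begin{lemma}
\label{LEM:M}
Suppose every $r_t \leq 3$, every $K_t$ has gap at least $\gamma \in (0,1]$,
and $R \geq 12\chi^{5/2}$. Then $M \leq 36\ell R/\gamma$.
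\end{lemma}

\begin{proof}
Write $\xi = \chi^{5/2}$ and $\theta = 1/(2\xi)$. Call $i$ {\em good} if
$m_i \geq 3/\gamma$. For good $i$, let $Y$ and $Y'$ be independent copies of
the forward weight divided by $Z$. Since $(y - \xi)^+ \leq y^2/(4\xi)$,
Lemma~\ref{LEM:moment} gives $\mean[\min\{Y,\xi\}] \geq 3/4$.
By~\eqref{EQ:twoway} and the Cauchy--Schwarz inequality,
\[
\prob(A_i = 1) = \mean[\min\{Y,Y'\}]
 \geq \int_0^\xi \prob(Y > y)^2 \, dy \geq \frac{9}{16\xi} \geq \theta.
\]

Next comes the usual bound for a walk on an expander. Let
$\varphi_i(x) = \prob(A_i = 0 \mid X_i = x)^{1/2}$, with the threshold averaged
out. Then $0 \leq \varphi_i \leq 1$, and $\|\varphi_i\|^2 \leq 1 - \theta$ in
$L^2(\pi)$ for good $i$. Let $\Pi$ be the projection onto constants. The
transition operator between consecutive good indices $i < i'$ is $K_\ell^m$
for some $m \geq 3/\gamma$. Write it as the average of $\Pi$ and
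$2K_\ell^m - \Pi$. The latter has norm at most 1. Viewing $\varphi_i$ and
$\varphi_{i'}$ as multiplication operators,
\[
\|\varphi_i K_\ell^m \varphi_{i'}\| \leq \tfrac12(1 - \theta) + \tfrac12
 = 1 - \theta/2.
\]

Given $X_1,X_2,\ldots$, the $A_i$ are independent. So the chance that the first
$y$ good tests, with indices $i_1 < \cdots < i_y$, all return 0 is
$\mean[\prod_{t \leq y} \varphi_{i_t}(X_{i_t})^2]$. This equals
$\langle \varphi_{i_1}, \mathcal{O}\varphi_{i_y} \rangle$, where $\mathcal{O}$
is a product of $y - 1$ operators of the above form. It is therefore at most
$(1 - \theta/2)^y$.

Let $n$ be least with $2^n \geq 3/\gamma$, so that $2^n < 6/\gamma$. Each block
from $n$ onward has $R$ good indices, and
$(1 - \theta/2)^R \leq e^{-3} < 1/16$. Thus $\prob(L \geq i) \leq 16^{-s}$ for
$i$ in block $n + s$. The $c_i$ in block $n'$ sum to at most $2\ell R\,2^{n'}$.
Therefore
\[
M \leq 2\ell R\Big(2^n + \sum_{s \geq 0} 2^{n+s}4^{-s}\Big)
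 = 6\ell R\,2^n \leq 36\ell R/\gamma. \qedhere
\]
\end{proof}

For Gibbs distributions, the hypotheses on $r_t$ and $\chi$ can be arranged in
advance. The schedule below is of the kind used in~\cite{bsvv,svv}. A variance
bound of the same type for a fixed schedule appears in~\cite{guo}.

\begin{proof}[Proof of Theorem~\ref{THM:gibbs}]
Let $\Delta(y) = \max\{1/h,y/q\}/15$. Set $\beta_0 = 0$ and
$\beta_t = \min\{\beta,\beta_{t-1} + \Delta(\beta_{t-1})\}$, and stop at the
first $\ell$ with $\beta_\ell = \beta$. Take $w_t = e^{-\beta_t H}$. The
$\beta_t$ grow by $1/(15h)$ until they pass $q/h$, and by a factor of
$1 + 1/(15q)$ after that. So $\ell = O(\Lambda)$.

Let $z(y) = \ln \int e^{-yH} d\nu$. This function is convex, with $z(0) = 0$
and $-h \leq z' \leq 0$. For $y \leq \beta$, convexity gives
$y|z'(y)| \leq -z(y) \leq q$. Hence $\Delta(y)|z'(y)| \leq 1/15$, and
\[
r_t \leq \exp\big(z(\beta_{t-1}) - z(\beta_t)\big) \leq e^{1/15} < 3.
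\]
In particular, $1 + \sigma_t^2 = \int r_t \, d\pi_t \leq e^{1/15}$ for every
$t$.

For $t \leq \ell - 2$, put $y = \Delta(\beta_{t-1})$. Then
$\beta_t - y = \beta_{t-1}$ and $\beta_t + y \leq \beta_{t+1}$, so
\[
\ln(1 + \sigma_t^2) = z(\beta_t + y) - 2z(\beta_t) + z(\beta_t - y)
 \leq y \int_{\beta_{t-1}}^{\beta_{t+1}} z''
 \leq \int_{\beta_{t-1}}^{\beta_{t+1}} \Delta \, z''.
\]
Now $\int_0^\beta z'' \leq h$, and
$\int_0^\beta y z''(y) \, dy = \beta z'(\beta) - z(\beta) \leq q$. So
$\int_0^\beta \Delta \, z'' \leq 2/15$. Each interval of the schedule is
counted at most twice, and the last two values of $t$ contribute at most
$1/15$ each. Therefore $\ln\chi \leq 6/15$, that is, $\chi^{5/2} \leq e$.

Take $R = 33$. Lemmas~\ref{LEM:cost} and~\ref{LEM:M} then give the bound
$O((j + k^{3/2})\Lambda/\gamma)$.

For the last claim, take $k = \lceil 3/\epsilon \rceil$ and $j = k^2$. By
Theorem~\ref{THM:law} and Chebyshev's inequality, the relative error exceeds
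$\epsilon$ in absolute value with probability at most $2/9$, for any reversible
chains. The median of $O(\ln(2/\delta))$ independent runs is then an
$(\epsilon,\delta)$-approximation, by Hoeffding's inequality. Its relative
error distribution is again known.
\end{proof}

\begin{table}[ht]
\begin{center}
\begin{tabular}{ccc}
$\epsilon$ & $\delta$ & exact draws \\
\midrule
0.2 & 0.2 & 4 \\
0.2 & 0.01 & 12 \\
0.1 & 0.01 & 23 \\
0.1 & $10^{-6}$ & 69 \\
\end{tabular}
\end{center}
\caption{The least $k$ with $\rho^k < \delta$. By~\eqref{EQ:fail}, this many
exact draws suffice for every target once $j$ is large enough. By
Theorem~\ref{THM:lower}(a), no black box algorithm succeeds with one fewer.}
\label{TBL:draws}
\end{table}

\begin{example}
In the ferromagnetic Ising model on a graph $(V,E)$, let $\nu$ be uniform on
$\{0,1\}^V$, and let $H$ count the edges whose endpoints disagree. One may take
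$h = \#E$ and $q = \#V$. The chains can be Glauber or Swendsen--Wang dynamics,
and the exact draws can come from~\cite{pw}.

For the $4 \times 4$ lattice with $\beta = 1$ and
$(\epsilon,\delta) = (0.2,0.01)$, Huber~\cite{huber16} reports about 5200 runs
of \tpa{} with $r \approx 15.4$. That is roughly 85{,}000 exact draws.
Table~\ref{TBL:draws} shows that 12 suffice, on this graph or any other. This
compares exact draws only. The new method also needs the chain steps counted in
Theorem~\ref{THM:gibbs}, so it saves time only when an exact draw costs much
more than a relaxation time of the chain.
\end{example}

\begin{example}
Draw a parameter $\vartheta$ from a prior $\nu$, and then data $y$ from a
likelihood $p(y \mid \vartheta)$. As exploited in~\cite{gga}, $\vartheta$ is
one exact draw from the posterior given $y$, whose normalizing constant is the
marginal likelihood $Z = p(y)$.

With $k = 1$, the proof of Theorem~\ref{THM:law} gives $S_1 = G_1/(ZB)$ with
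$B$ uniform. Let $\psi$ be the digamma function. Conditionally on $y$,
\[
1 + \psi(j_1) - \ln S_1
\]
is an unbiased estimate of $\ln p(y)$, with variance $1 + \psi'(j_1)$. This
holds in any dimension, with no perfect sampler and no mixing assumption. The
algorithm stops with probability 1, although Lemma~\ref{LEM:cost} does not
bound its expected cost when $k = 1$. The variance tends to 1 as
$j \to \infty$. By Theorem~\ref{THM:lower}(c), no black box algorithm with one
exact draw and a known relative error distribution has
$\operatorname{Var}(\ln \hat Z) < 1$.
\end{example}

\end{document}
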